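# Minimax estimation of treatment effects under doubly robust identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies often record covariates whose causal role is unclear, and adjusting for the wrong ones biases the estimated treatment effect. De Bartolomeis et al. showed that heterogeneous environments identify the average treatment effect if *either* the treatment *or* the outcome mechanism is invariant. We ask how accurately the effect can then be estimated. We first show that the bias of any adjustment set, even one containing post-treatment variables, is controlled by the *product* of its two violations of invariance. We then consider $d$ continuous covariates, Hölder smoothness $\alpha$ for the treatment and $\beta$ for the outcome, and mechanisms that are invariant up to errors $\eta_T,\eta_Y$. For $\alpha+\beta>d/2$, the minimax risk is of order

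$$n^{-1/2}+\big(\eta_T+n^{-2\alpha/(4\alpha+d)}\big)\big(\eta_Y+n^{-2\beta/(4\beta+d)}\big).$$

Thus one invariance identifies the effect but never gives the root-$n$ rate, while two give it exactly when $\sqrt{\alpha\beta}\ge d/4$. The rate is attained, without knowing which mechanism is invariant, by minimizing the product of two invariance losses instead of their minimum.

## 1 Introduction

Much of the evidence on treatments and policies comes from observational data, and its validity depends on which covariates are adjusted for. Suppose that a treatment $T$ may affect an outcome $Y$, and that a covariate $B$ is associated with both:

$$\text{(a)}\quad T\leftarrow B\rightarrow Y,\qquad\qquad\text{(b)}\quad T\rightarrow B\leftarrow Y.$$

In (a), $B$ is a confounder and must be adjusted for. In (b), it is a *bad control* and must be left out. Without further assumptions, a single dataset cannot tell the two cases apart.

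De Bartolomeis et al. [6] resolve this ambiguity with data from several environments. Their method, RAMEN, looks for covariates given which the mean of $T$, or the mean of $Y$, does not change across environments. Under a heterogeneity condition, it recovers the average treatment effect (ATE) as soon as one of the two mechanisms is invariant. They call this *doubly robust identification*. The guarantee concerns population distributions and exact invariance.

Classical double robustness offers more than an either-or guarantee. The bias of a doubly robust estimator is a product of two errors, which is why two slowly converging nuisance estimates can yield a root-$n$ estimate of the ATE [4]. We ask whether doubly robust identification also has a product structure, and what this implies for estimation. Our contributions are as follows.

- We bound the bias of an arbitrary adjustment set by a product of two errors, allowing for bad controls and unobserved variables (Theorem 1).
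- We determine the minimax risk for the ATE, with its sharp dependence on the sample size, the strength of the heterogeneity and both violations of invariance (Theorem 2 and Table 1).
- We attain this risk with a rule that adapts to the violations and yields honest confidence intervals. If both invariances fail by $\eta$, its population bias is $O(\eta^2)$, whereas that of RAMEN can be of order $\eta$ (Proposition 1).

| What is known | Minimax rate | $d=10,\ \alpha=1,\ \beta=5$ |
|---|---|---|
| A valid adjustment set (classical) | $n^{-1/2}$ | $n^{-1/2}$ |
| $T$ is invariant | $\rho_T=n^{-2\alpha/(4\alpha+d)}$ | $n^{-1/7}$ |
| $Y$ is invariant | $\rho_Y=n^{-2\beta/(4\beta+d)}$ | $n^{-1/3}$ |
| $T$ or $Y$ is invariant | $\rho_T\vee\rho_Y$ | $n^{-1/7}$ |
| $T$ and $Y$ are invariant | $n^{-1/2}+\rho_T\rho_Y$ | $n^{-10/21}$ |

*Table 1: Rates for $\alpha+\beta>d/2$ and a fixed level of heterogeneity.*

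## 2 Related work

Invariance across environments was proposed as a tool for causal discovery by Peters et al. [11], and was applied to covariate adjustment in [15, 6]. The closest finite-sample theory is that of Gu et al. [8]. They measure heterogeneity by comparing the bias of a regression with its variation across environments, and Assumption 3 below adapts their idea. They bound the $L^2$ error for one invariant regression function, which cannot beat $n^{-\beta/(2\beta+d)}$ when all $d$ covariates matter. Our rates for the ATE are faster, involve both mechanisms, and have matching lower bounds.

When a valid adjustment set is known, the threshold for root-$n$ estimation is $(\alpha+\beta)/2=d/4$ [14, 12, 10]. Learning the set from two invariances replaces this arithmetic mean by a geometric mean. The factors $\rho_T,\rho_Y$ are the classical separation rates of nonparametric testing [9, 1], and our lower bound uses the random-sign method from that literature.

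Chernozhukov et al. [5] express omitted variable bias as a product when one adjustment set contains the other. A set with bad controls is not contained in the pre-treatment variables, and Theorem 1 extends their bound to this case. Double selection [2] also draws on both mechanisms, but assumes that the full set of covariates is valid. Yang et al. [18] multiply statistics from prespecified causal models to obtain pointwise valid tests.

Finally, faithfulness alone does not allow uniformly consistent estimation of causal effects [13]. Quantitative versions restore a form of uniform consistency [17], and Zhao [19] studies the length of honest intervals after causal discovery. To our knowledge, no minimax rate was known under doubly robust identification.

## 3 Problem setting

There are $K\ge2$ environments. From each $e\in[K]$ we observe an independent sample of $n$ i.i.d. copies of $(X,T,Y)\sim\mathbb P^e$, where

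$$X\in\mathcal X=[0,1]^d\times\{-1,1\}^q,\qquad T\in\{0,1\},\qquad Y\in[0,1],$$

and $d,q\ge1$. The laws $\mathbb P^e$ are induced by structural causal models with independent noises on a common unknown DAG, which may have unobserved nodes. The DAG contains the edge $T\to Y$, possibly with a null effect. The target is the ATE $\theta^e=\mathbb E^e[Y^{\mathrm{do}(T=1)}-Y^{\mathrm{do}(T=0)}]$.

Let $N\subseteq[d+q]$ index the observed non-descendants of $T$, and let $U$ collect the unobserved ones. The set $N$ is unknown. Densities and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure, and $\|\cdot\|_e$ is the norm of $L^2(\mathbb P^e)$.

**Assumption 1 (No mediators).** The edge $T\to Y$ is the only directed path from $T$ to $Y$.

**Assumption 2 (Joint overlap).** In each environment, the conditional density of $(X,T)$ given $U$ lies in $[1/M,M]$.

Assumption 1 is taken from [6]. Assumption 2 prevents a post-treatment covariate from being a deterministic recoding of the treatment and the pre-treatment variables. Appendix A.1 shows that some such condition is needed.

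### 3.1 Invariance and heterogeneity

For $S\subseteq[d+q]$, define

$$\pi^e_S=\mathbb E^e[T\mid X_S],\qquad \mu^e_S=\mathbb E^e[Y\mid X_S,T],\qquad \theta^e(S)=\mathbb E^e[\mu^e_S(X_S,1)-\mu^e_S(X_S,0)].$$

Let $\pi_*^e$ and $\mu_*^e$ be the regressions of $T$ and $Y$ on their parents. Assumption 1, the Markov property and the backdoor formula give

$$\pi^e_*=\mathbb E^e[T\mid X_N,U],\quad \mu^e_*=\mathbb E^e[Y\mid X_N,U,T],\quad \theta^e=\mathbb E^e[\mu_*^e(X_N,U,1)-\mu_*^e(X_N,U,0)].\tag{1}$$

We measure the violations of invariance at $S$ by

$$\Delta_T(S)=\max_{e,e'}\|\pi^e_S-\pi^{e'}_S\|,\qquad \Delta_Y(S)=\max_{e,e',t}\|\mu^e_S(\cdot,t)-\mu^{e'}_S(\cdot,t)\|.$$

**Assumption 3 (Heterogeneity).** For all $S$ and $e$,

$$\|\pi^e_S-\pi^e_*\|_e\le\kappa\Delta_T(S),\qquad \|\mu^e_S-\mu^e_*\|_e\le\kappa\Delta_Y(S).$$

There are finitely many sets, so this holds for some finite $\kappa$ exactly when every invariant regression equals the regression on the parents. That is the identification condition of [6], restricted to outcome regressions that include $T$, which are the ones RAMEN uses. Larger $\kappa$ means weaker heterogeneity.

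### 3.2 Statistical model

Let $\mathcal H(s,L)$ be the Hölder ball on $[0,1]^d$: derivatives up to order $j=\lceil s\rceil-1$ are bounded by $L$, and those of order $j$ are $(s-j)$-Hölder with constant $L$. For a function with additional binary arguments, membership is required for each of their values.

**Assumption 4 (Smoothness).** For all $e$ and $S$, the density of $(X,T)$ under $\mathbb P^e$ belongs to $\mathcal H(\alpha,L)$, and $\mu^e_S\in\mathcal H(\beta,L)$.

In particular, all propensity scores $\pi_S^e$ are $\alpha$-smooth. For $\eta_T,\eta_Y\in[0,1]$, let $\mathcal P(\kappa,\eta_T,\eta_Y)$ be the class of models satisfying Assumptions 1–4 and

$$\Delta_T(N)\le\eta_T,\qquad\Delta_Y(N)\le\eta_Y.$$

The value $\eta_V=1$ imposes no restriction on node $V$. If $V$ is an invariant node in the sense of [6], meaning that its parents are observed and its regression on them is invariant, then $\Delta_V(N)=0$. Their setting therefore corresponds to $\mathcal P(\kappa,0,1)\cup\mathcal P(\kappa,1,0)$.

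The minimax risk over a class $\mathcal P$ is

$$\mathfrak R(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\frac1K\sum_{e}\mathbb E|\hat\theta^e-\theta^e|,$$

where estimators may be randomized. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $(\alpha,\beta,d,q,K,M,L)$. They never depend on $n,\kappa,\eta_T$ or $\eta_Y$.

## 4 Methodology

We first bound the bias of an arbitrary adjustment set and turn the bound into a selection rule. We then state its optimality and describe the estimators it requires. All proofs are in the appendices.

### 4.1 Finding an adjustment set with small bias

**Theorem 1 (Product bound).** *Under Assumptions 1 and 2, for every $S$ and $e$,*

$$|\theta^e(S)-\theta^e|\le8M^6\,\|\pi^e_S-\pi^e_*\|_e\,\|\mu^e_S-\mu^e_*\|_e.$$

All regressions take values in $[0,1]$, so adding Assumption 3 gives

$$|\theta^e(S)-\theta^e|\le8M^6\,\big(\kappa\Delta_T(S)\wedge1\big)\big(\kappa\Delta_Y(S)\wedge1\big).\tag{2}$$

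The right-hand side involves only observable distributions, which suggests minimizing it. With finite data, however, a violation can only be resolved down to the scale

$$\rho_T=n^{-2\alpha/(4\alpha+d)}\qquad\text{or}\qquad\rho_Y=n^{-2\beta/(4\beta+d)}.$$

We add these offsets, so that an estimated loss that is close to zero by chance cannot cancel the other factor:

$$\Lambda(x,y)=\big(\kappa(x+\rho_T)\wedge1\big)\big(\kappa(y+\rho_Y)\wedge1\big).$$

Split each dataset into three parts, and use them to compute the estimates $\hat\Delta_T(S)$, $\hat\Delta_Y(S)$ and $\hat\theta^e(S)$ of Section 4.3, respectively. The *product rule* is

$$\hat\Lambda(S)=\Lambda\big(\hat\Delta_T(S),\hat\Delta_Y(S)\big),\qquad\hat S\in\operatorname*{argmin}_S\hat\Lambda(S),\qquad\hat\theta^e=\hat\theta^e(\hat S).\tag{3}$$

### 4.2 Minimax guarantees

From now on, $M\ge3$, $L\ge L_0$ and $\kappa\ge\kappa_0$, where $L_0$ and $\kappa_0\ge4$ are sufficiently large constants depending only on $(\alpha,\beta,d,q,K)$.

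**Theorem 2 (Minimax rate).** *Let $n\ge1$ and $\eta_T,\eta_Y\in[0,1]$.*

*(a) For all $\alpha,\beta>0$,*

$$\mathfrak R\big(\mathcal P(\kappa,\eta_T,\eta_Y)\big)\gtrsim n^{-1/2}+\Lambda(\eta_T,\eta_Y).$$

*(b) If $\alpha+\beta>d/2$, then the estimator (3) satisfies, uniformly over this class,*

$$\mathbb E\max_e|\hat\theta^e-\theta^e|\lesssim n^{-1/2}+\Lambda(\eta_T,\eta_Y).$$

The estimator does not use $\eta_T$ or $\eta_Y$, so not knowing which node is invariant costs only a constant factor. If $\kappa$ is unknown, one can run (3) with $\kappa=1$, which multiplies the upper bound by at most $\kappa^2$.

The next two results show that one and two invariances, although equally good for identification, differ for estimation.

**Corollary 1 (One invariant node).** *For all $\alpha,\beta>0$, with $s=\alpha\wedge\beta$,*

$$\mathfrak R\big(\mathcal P(\kappa,0,1)\cup\mathcal P(\kappa,1,0)\big)\asymp\kappa\,n^{-2s/(4s+d)}\wedge1.$$

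*In particular, no finite smoothness allows uniform root-$n$ estimation.*

**Corollary 2 (Two invariant nodes).** *Fix $\kappa$ and let $(\alpha,\beta)\ne(d/4,d/4)$. Then $\mathfrak R(\mathcal P(\kappa,0,0))=O(n^{-1/2})$ if and only if $\sqrt{\alpha\beta}\ge d/4$.*

The minimized loss also measures the uncertainty left by selection.

**Corollary 3 (Honest intervals).** *Let $\alpha+\beta>d/2$ and $\delta\in(0,1)$. For a large enough constant $C$, the intervals*

$$\hat\theta^e\pm C\delta^{-1}\big(n^{-1/2}+\hat\Lambda(\hat S)\big)$$

*cover all $\theta^e$ with probability at least $1-\delta$ throughout $\mathcal P(\kappa,1,1)$, where no invariance is assumed. On each subclass $\mathcal P(\kappa,\eta_T,\eta_Y)$, their expected length is $\lesssim\delta^{-1}\big(n^{-1/2}+\Lambda(\eta_T,\eta_Y)\big)$.*

### 4.3 Estimating the losses and the effect

Plugging regression estimates into $\Delta_V(S)$ would only resolve violations at the slower rate of function estimation. The product rule needs each loss only up to a constant factor, and this is possible at the testing rate.

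**Lemma 1.** *Suppose that Assumptions 2 and 4 hold, and that $\beta>d/4$ or $\beta\le\alpha$. For $V\in\{T,Y\}$, there are estimators $\hat\Delta_V(S)\ge0$ and a random variable $\xi_V\ge1$ with $\mathbb E\xi_V^2\lesssim1$ such that*

$$\xi_V^{-1}\le\frac{\hat\Delta_V(S)+\rho_V}{\Delta_V(S)+\rho_V}\le\xi_V\qquad\text{for all }S.$$

*The variable $\xi_V$ is determined by the model and by the data and randomization used for $\hat\Delta_V$.*

The condition of Lemma 1 holds whenever $\alpha+\beta>d/2$.

**Lemma 2.** *Suppose that Assumptions 2 and 4 hold. Fix $r\in(0,1/2]$ with $r<(\alpha+\beta)/d$. There are estimators with $\mathbb E\max_{e,S}|\hat\theta^e(S)-\theta^e(S)|\le C_r n^{-r}$.*

Root-$n$ estimation for a fixed set when $\alpha+\beta>d/2$ is known [12, 10]. We prove Lemma 2 to keep the paper self-contained.

## 5 Examples

We now describe the models behind the lower bound, and use them to compare the product rule with RAMEN.

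### 5.1 A confounder that looks like a collider

Fix a $C^\infty$ function $\psi$ supported in $(0,1)^d$ such that $|\psi|\le1$, $\psi=1$ on some cube, and $\psi$ integrates to zero along every axis-parallel line. A tensor power of a suitable univariate function will do. For an axis-parallel cube $Q$, let $\psi_Q$ be the translated and dilated copy of $\psi$ supported in $Q$.

Choose disjoint cubes $Q_0,Q_1,Q_2\subset[0,1]^d$ and write $\psi_i=\psi_{Q_i}$. Choose two further disjoint cubes $Q_T,Q_Y\subset\{\psi_2=1\}$. Set $\varepsilon=\|\psi_0\|^2/4$ and $\gamma=(\varepsilon\wedge K^{-1/2})/2$.

Partition $Q_V$ into $k_V$ equal cubes $Q_{V,j}$. For signs $\omega_{V,j}\in\{-1,1\}$, define

$$u=\gamma r_T\sum_{j\le k_T}\omega_{T,j}\psi_{Q_{T,j}},\qquad v=\gamma r_Y\sum_{j\le k_Y}\omega_{Y,j}\psi_{Q_{Y,j}},$$

where $r_T,r_Y\in[0,1]$ satisfy $r_Tk_T^{\alpha/d}\le2^\alpha$ and $r_Yk_Y^{\beta/d}\le2^\beta$. Note that $\|u\|\asymp r_T$ and $\|v\|\asymp r_Y$.

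**Example 1.** Let $W$ be the vector of continuous covariates and $B$ the first binary covariate. Any other covariates are isolated fair coins; they change no regression, and we ignore them. Let $Y$ be binary, and write $\tilde T=2T-1$ and $\tilde Y=2Y-1$. Set $\sigma=1$ in environment 1 and $\sigma=-1$ in the others. For $a,b\in[0,\varepsilon]$ and $h_T,h_Y\in[0,1]$, let $W$ have density $1+\sigma\psi_0/2$, and let

$$\begin{aligned}
\mathbb E^e[B\mid W]&=\sigma\psi_2/2,\\
\mathbb E^e[\tilde T\mid W,B]&=\varepsilon\psi_0+a\psi_1B+u\,(B-h_T\sigma/2),\\
\mathbb E^e[\tilde Y\mid W,B,T]&=\varepsilon\psi_0+b\psi_1B+v\,(B-h_Y\sigma/2).
\end{aligned}\tag{4}$$

These laws can be generated on any complete DAG. Let $\mathcal G_0$ have the order $(W,B,T,Y)$, so that $B$ is a confounder and $X_N=(W,B)$. Let $\mathcal G_1$ have the order $(W,T,Y,B)$, so that $B$ is a collider and $X_N=W$. Neither graph has unobserved nodes.

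**Lemma 3.** *With either graph, Example 1 satisfies Assumptions 1, 2 and 4 with $M=3$ and $L=L_0$. Moreover:*

*(i) $\theta^e(W,B)=0$ and $\theta^e(W)=ab\|\psi_1\|^2$.*

*(ii) We have*

$$\Delta_T(W,B)=\frac{h_T\|u\|}2,\qquad\Delta_T(W)=\frac{(1-h_T)\|u\|}2,\qquad\|\pi^e_{W,B}-\pi^e_W\|_e\le\frac{a+\|u\|}2.$$

*The same holds for $Y$, with $(\mu,h_Y,v,b)$ in place of $(\pi,h_T,u,a)$.*

*(iii) If $S$ omits a continuous covariate, then $\Delta_T(S),\Delta_Y(S)\ge\varepsilon^2/2$. This remains true with $L^1$ norms in their definitions.*

The bias arises on $Q_1$, where the environments agree. The evidence about the role of $B$ lies on $Q_T$ and $Q_Y$, and it is undetectable when $u$ and $v$ oscillate rapidly with sizes $\rho_T$ and $\rho_Y$. Assumption 3 then still permits $a$ and $b$ of orders $\kappa\rho_T\wedge1$ and $\kappa\rho_Y\wedge1$. Their product is the unavoidable error.

### 5.2 The minimum versus the product

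Let $\bar\pi_S,\bar\mu_S$ be the regressions under the pooled distribution. Evaluating the suprema over test functions in [6], the population losses of RAMEN are

$$J_S(T)=\max_e\big(\mathbb E^e|\pi^e_S-\bar\pi_S|\big)^2,\qquad J_S(Y)=\max_{e,t}\big(\mathbb E^e\big[\,|\mu^e_S-\bar\mu_S|\;\big|\;T=t\big]\big)^2.$$

RAMEN selects a minimizer of $J_S(T)\wedge J_S(Y)$ and returns the augmented inverse probability weighted functional with nuisances $\bar\pi_S,\bar\mu_S$. This rule can discard a confounder that acts weakly on $T$, even if it acts strongly on $Y$.

**Proposition 1.** *For every $\eta\in(0,1/2]$, there is a model in $\mathcal P(\kappa,\eta,\eta)$ in which every population solution of RAMEN has bias $\gtrsim\eta$. In contrast, throughout this class, every minimizer of $\Delta_T(S)\Delta_Y(S)$ has bias at most $8M^6\kappa^2\eta^2$.*

## 6 Discussion and future work

Doubly robust identification has a product structure, and this structure determines the minimax risk. Each factor is the sum of a violation of invariance and the smallest violation that the data can detect. A second invariant mechanism is redundant for identification, but it is what makes root-$n$ estimation possible.

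Our results have several limitations. For $\alpha+\beta\le d/2$, we match the lower bound only in the setting of Corollary 1. The estimator uses the smoothness indices and searches over all subsets, and we have not studied its numerical performance. The lower bound uses one binary covariate, and it concerns uniform risk: the hard models change with $n$. Finally, Assumption 3 is a global condition that cannot be verified from data. It would be useful to know which stronger conditions allow root-$n$ estimation with a single invariant node.

# Appendices

Appendix A proves the upper bounds, Appendix B treats the examples and the lower bound, and Appendix C derives the corollaries.

## A Methodology

### A.1 Discussion of Assumption 2

Positivity given each adjustment set separately is not enough for Theorem 1. Let $T\sim\mathrm{Ber}(1/4)$ and an unobserved $U\sim\mathrm{Ber}(p_e)$ be independent, with $p_1=1/4$ and $p_2=1/3$. Let $Y=U$, and let the only covariate be $X=U\oplus T$, where $\oplus$ is addition modulo 2. Then $\theta^e=0$, and positivity holds given $X$ and given $U$. Moreover, $\mu^e_X=X\oplus T=\mu^e_*$ almost surely, so the product in Theorem 1 vanishes. Nevertheless,

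$$\theta^e(X)=\mathbb E^e[1-2X]=(1-2p_e)/2\ne0.$$

Here $T$ is an invariant node, and both $\emptyset$ and $\{X\}$ have zero RAMEN loss. The identification condition of [6] must therefore be read as holding for each fixed value of the treatment, which is how their proof uses it. Under Assumption 2, this reading coincides with almost sure equality.

### A.2 Proof of Theorem 1

Fix $e$, and take expectations under $\mathbb P^e$ unless stated otherwise. For a subvector $Z$ of $(X,U)$, define $\pi_Z,\mu_Z,\theta(Z)$ as in Section 3.1, and let

$$H_Z=\frac T{\pi_Z}-\frac{1-T}{1-\pi_Z}.$$

By Assumption 2, both $\pi_Z$ and $1-\pi_Z$ are at least $1/(2M^2)$. By (1), the choice $Z=(X_N,U)$ gives $\pi_*,\mu_*$ and $\theta^e$; we denote its weight by $H_*$. Then

$$|H_S-H_*|\le4M^4|\pi_S-\pi_*|.\tag{5}$$

**Step 1: nested sets.** For bounded $g$, we have $\mathbb E[H_Zg(Z,T)]=\mathbb E[g(Z,1)-g(Z,0)]$. In particular, $\theta(Z)=\mathbb E[H_Z\mu_Z]$. If $Z'$ is a subvector of $Z$, the same identity gives $H_{Z'}=\mathbb E[H_Z\mid Z',T]$. Also $\mu_{Z'}=\mathbb E[\mu_Z\mid Z',T]$. By orthogonality,

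$$\theta(Z)-\theta(Z')=\mathbb E[(H_Z-H_{Z'})(\mu_Z-\mu_{Z'})].\tag{6}$$

This is the formula of [5, Theorem 2].

**Step 2: passing to the intersection.** Let $I=S\cap N$. We claim that, for bounded $g=g(X_S,T)$ and $h=h(X_N,U,T)$,

$$\|g-\mathbb E[g\mid X_I,T]\|_e\le M\|g-h\|_e,\qquad\|h-\mathbb E[h\mid X_I,T]\|_e\le M\|g-h\|_e.\tag{7}$$

As in functional ANOVA [16], we compare with a product measure. Under $\mathbb Q$, let $(X,T)$ be uniform and independent of $U$, and let $U$ keep its law. Then $d\mathbb P^e/d\mathbb Q\in[1/M,M]$ on $(X,U,T)$. By independence, $g_0=\mathbb E_{\mathbb Q}[g\mid X_N,U,T]$ is a function of $(X_I,T)$. Conditional expectations are $L^2$ projections, so

$$\|g-\mathbb E[g\mid X_I,T]\|_e\le\|g-g_0\|_e\le\sqrt M\|g-g_0\|_{\mathbb Q}\le\sqrt M\|g-h\|_{\mathbb Q}\le M\|g-h\|_e.$$

The second inequality in (7) follows in the same way from $h_0=\mathbb E_{\mathbb Q}[h\mid X_S,T]$.

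**Step 3: conclusion.** Apply (6) with $Z'=X_I$, once for $Z=X_S$ and once for $Z=(X_N,U)$. Use Cauchy–Schwarz, and then (7) for the pairs $(H_S,H_*)$ and $(\mu_S,\mu_*)$. This gives

$$|\theta^e(S)-\theta^e(I)|+|\theta^e-\theta^e(I)|\le2M^2\|H_S-H_*\|_e\|\mu_S-\mu_*\|_e.$$

The theorem follows from (5). ∎

### A.3 Regression tools

Splitting a sample into a fixed number of parts only changes constants, so we write $n$ for the size of every part. If $n$ is too small to split, all upper bounds are trivial.

A *regression sample* consists of $n$ i.i.d. triples $(W,R,V)\in[0,1]^d\times\{0,1\}\times[0,1]$ such that the measure $\mathbb P(W\in\cdot,\,R=1)$ has a density $g\in[c,C]$. Its regression function is $m(w)=\mathbb E[V\mid W=w,R=1]$.

Each set $S$ gives finitely many such samples in each environment. Let $W$ be the continuous covariates, with those outside $S$ replaced by independent uniform variables. Let $R$ indicate a given value of the binary covariates in $S$, and also of $T$ if $V=Y$. Then $m$ is the corresponding section of $\pi^e_S$ or $\mu^e_S$. By Assumptions 2 and 4, $g\in\mathcal H(\alpha,C)$. Likewise, $m\in\mathcal H(\alpha,C)$ if $V=T$, and $m\in\mathcal H(\beta,C)$ if $V=Y$.

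Partition $[0,1]^d$ into $k$ equal cubes. Let $\mathcal V_k$ be the space of piecewise polynomials of degree at most $\lceil\alpha\vee\beta\rceil$, which has dimension $Jk$ for a constant $J$. Let $\Pi_g$ and $\Pi$ be the projections onto $\mathcal V_k$ in $L^2(g)$ and $L^2$. By Taylor's theorem and scaling, for $f\in\mathcal H(s,C)$ with $s\le\alpha\vee\beta$,

$$\|f-\Pi_gf\|\lesssim k^{-s/d},\qquad\|f-\Pi f\|_\infty\lesssim k^{-s/d}.\tag{8}$$

Call a random function $F$ *$k$-regular* if

$$\operatorname{Var}\langle F,h\rangle\lesssim\|h\|^2/n\ \text{ for all }h\in L^2,\qquad\mathbb E\|F-\mathbb EF\|^2\lesssim k/n.$$

If $F\in\mathcal V_k$, the first condition implies the second. Regularity is preserved by finite sums and by multiplication with fixed bounded functions.

The next lemma applies the unbiasedness of volume-rescaled sampling [7] in each cube.

**Lemma 4.** *Fix $\delta>0$ and let $k\le n^{1-\delta}$. From a regression sample one can compute a $k$-regular estimator $\hat m$ with $\|\mathbb E\hat m-\Pi_gm\|\lesssim n^{-2}$. The constants may depend on $\delta$.*

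*Proof.* Let $\phi$ be the vector of $J$ orthonormal polynomials on $[0,1]^d$, and let $\phi_Q$ be its translated and dilated copy on a cube $Q$. Divide the observations with $R=1$ and $W\in Q$ into consecutive groups of size $J$, discarding the remainder. For a group, let $\Phi$ be the matrix with rows $\phi_Q(W_i)^\top$, and let $\mathbf v$ be its vector of responses.

Accept each group independently with probability $\det(\Phi)^2/D_0$, where the constant $D_0$ is the largest possible value of $\det(\Phi)^2$. Let $A_Q$ be the number of accepted groups, and let $\hat b_Q$ be the average of $\Phi^{-1}\mathbf v$ over them, with $\hat b_Q=0$ if $A_Q=0$. Set $\hat m=\hat b_Q^\top\phi_Q$ on $Q$.

*One group.* Under the law given $\{R=1,W\in Q\}$, let $G=\mathbb E[\phi_Q\phi_Q^\top]$ and $b_Q=G^{-1}\mathbb E[\phi_QV]$. The density bounds give $G\succeq cI$ and $|b_Q|\lesssim1$, and we have $\Pi_gm=b_Q^\top\phi_Q$ on $Q$. For i.i.d. $O_1,\dots,O_J$, expanding both determinants gives Andréief's identity

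$$\mathbb E\big[\det(f_j(O_i))_{ij}\,\det(f'_j(O_i))_{ij}\big]=J!\det\big(\mathbb E[f_jf'_l]\big)_{jl}.$$

Apply it with $f=f'=\phi_Q$, and then with one coordinate of $f'$ replaced by $V$. By Cramer's rule,

$$\mathbb E\det(\Phi)^2=J!\det G,\qquad\mathbb E[\det(\Phi)\operatorname{adj}(\Phi)\mathbf v]=J!\det(G)\,b_Q.$$

Hence the acceptance probability is bounded below. Given acceptance, $\Phi^{-1}\mathbf v$ has mean $b_Q$, and its second moment is at most $\mathbb E|\operatorname{adj}(\Phi)\mathbf v|^2/(J!\det G)\lesssim1$.

*All groups.* Apply Chernoff's bound to the number of observations in each cube, and then to the number of accepted groups. Since $n/k\ge n^\delta$, the event $\mathcal B=\{\min_QA_Q<cn/k\}$ has probability $\lesssim n^{-2}$ for small enough $c$.

Let $\mathcal F$ record the indicators $R_i$, the cube memberships and the acceptances. Given $\mathcal F$, the vectors $\hat b_Q$ are independent, with means $b_Q\mathbf 1\{A_Q>0\}$ and covariances of norm $\lesssim1/(A_Q\vee1)$. For $h\in L^2$, let $h_Q=\int_Q\phi_Qh$. Bessel's inequality gives $\sum_Q|h_Q|^2\le\|h\|^2/k$, so

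$$\mathbb E\operatorname{Var}\big(\langle\hat m,h\rangle\mid\mathcal F\big)\lesssim\big(k/n+\mathbb P(\mathcal B)\big)\|h\|^2/k\lesssim\|h\|^2/n.$$

Finally, $\mathbb E[\hat m\mid\mathcal F]$ is uniformly bounded and equals $\Pi_gm$ outside $\mathcal B$. This gives the bias bound and $\operatorname{Var}\mathbb E[\langle\hat m,h\rangle\mid\mathcal F]\lesssim n^{-2}\|h\|^2$. ∎

### A.4 Proof of Lemma 1

Consider two independent regression samples with $m_1,m_2\in\mathcal H(s,C)$. Suppose that $s>d/4$ or that $g_1,g_2\in\mathcal H(s,C)$. By the hypothesis of the lemma, this covers both $(V,s)=(T,\alpha)$ and $(V,s)=(Y,\beta)$. Let

$$D=\|m_1-m_2\|,\qquad\rho=n^{-2s/(4s+d)},\qquad k=\lfloor n^{2/(4s+d)}\rfloor^d,$$

so that $k^{-s/d}\asymp\rho$ and $\sqrt k/n\asymp\rho^2$.

**Step 1: a weighted difference.** We construct a random function $F$ that, conditionally on pilot data, is $k$-regular with mean

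$$\bar F=\lambda\,(m_1-m_2)+\mathrm{rem},\qquad c\le\lambda(w)\le C,\qquad\mathbb E\|\mathrm{rem}\|^2\lesssim\rho^2.\tag{9}$$

If $s>d/4$, then $k\le n^{1-\delta}$ for some $\delta>0$. By Lemma 4 and (8), we can take $F=\hat m_1-\hat m_2$ and $\lambda=1$, with no pilot data.

Otherwise, $g_i$ and $\nu_i=m_ig_i$ belong to $\mathcal H(s,C)$. Let $\mathsf K$ be the kernel of $\Pi$, and in each sample define

$$\hat g(w)=\frac1n\sum_lR_l\mathsf K(w,W_l),\qquad\hat\nu(w)=\frac1n\sum_lR_lV_l\mathsf K(w,W_l).$$

These estimators have means $\Pi g$ and $\Pi\nu$. Their pointwise variances are $\lesssim\mathsf K(w,w)/n\lesssim k/n$. They are $k$-regular, because $\langle\hat g,h\rangle=n^{-1}\sum_lR_l(\Pi h)(W_l)$, and similarly for $\hat\nu$.

On separate data, compute the same estimators with $\asymp n^{d/(2s+d)}$ cubes and clip them to $[0,C]$. By (8), the resulting pilots $\tilde g_i,\tilde\nu_i$ have mean squared error $\lesssim n^{-2s/(2s+d)}$ at every point. Set

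$$F=(\hat\nu_1\tilde g_2+\tilde\nu_1\hat g_2-\tilde\nu_1\tilde g_2)-(\hat\nu_2\tilde g_1+\tilde\nu_2\hat g_1-\tilde\nu_2\tilde g_1).$$

Given the pilots, $F$ is $k$-regular. By (8), up to a uniform error $O(\rho)$, its mean is

$$g_1g_2(m_1-m_2)-(\tilde\nu_1-\nu_1)(\tilde g_2-g_2)+(\tilde\nu_2-\nu_2)(\tilde g_1-g_1).$$

In each of the last two terms, the two factors are independent. Their expected squared norms are therefore $\lesssim n^{-4s/(2s+d)}\le\rho^2$, which proves (9).

**Step 2: its norm.** As is standard for quadratic functionals [3], compute two conditionally independent copies $F,F'$ with the same pilots, and set $\hat D=\langle F,F'\rangle_+^{1/2}$. Work conditionally on the pilots, let $z=\|\bar F\|$, and let $\Sigma$ be the covariance operator of $F$. Regularity gives $\|\Sigma\|_{\mathrm{op}}\lesssim1/n$ and $\operatorname{tr}\Sigma\lesssim k/n$. Thus $\langle F,F'\rangle$ has mean $z^2$ and variance

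$$2\langle\bar F,\Sigma\bar F\rangle+\operatorname{tr}\Sigma^2\lesssim z^2/n+k/n^2.$$

For real $x$, we have $(\sqrt{x_+}-z)^2\le\min\{|x-z^2|,\ |x-z^2|^2/z^2\}$. Use the first bound if $z^2\le\sqrt k/n$, and the second otherwise. In both cases,

$$\mathbb E(\hat D-z)^2\lesssim\sqrt k/n\asymp\rho^2.$$

Let $\zeta=(|\hat D-z|+\|\mathrm{rem}\|)/\rho$. Then $\mathbb E\zeta^2\lesssim1$, and (9) gives $D\lesssim\hat D+\zeta\rho$ and $\hat D\lesssim D+\zeta\rho$.

**Step 3: all sets.** Up to constant factors, $\Delta_V(S)$ is the maximum of $D$ over pairs of environments and values of the binary arguments. Let $\hat\Delta_V(S)$ be the corresponding maximum of $\hat D$. The lemma follows with $\xi_V=C(1+\sum\zeta)$, where the finite sum runs over these comparisons for all $S$. ∎

### A.5 Proof of Lemma 2

The functional $\theta^e(S)$ is a finite signed sum of terms $\int mf$. Here $m$ and $g$ come from an outcome regression sample. The function $f$ is the density of $\mathbb P^e(W\in\cdot,\,R'=1)$, where $R'$ indicates the same value of the binary covariates without restricting $T$. Note that $f/g\in\mathcal H(\alpha,C)$.

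Take $k=\lfloor n^{r/(\alpha+\beta)}\rfloor^d$. Lemma 4 applies because $rd<\alpha+\beta$. Estimate $\int mf$ by the average of $R'\hat m(W)$ over fresh data. The variance is $\lesssim\operatorname{Var}\langle\hat m,f\rangle+\mathbb E\|\hat m\|^2/n\lesssim1/n$. By orthogonality and (8), the absolute bias is at most $O(n^{-2})$ plus

$$\Big|\int(m-\Pi_gm)f\Big|=\Big|\int(m-\Pi_gm)\Big(\frac fg-\Pi_g\frac fg\Big)g\Big|\lesssim k^{-(\alpha+\beta)/d}\asymp n^{-r}.$$

Summing over the finitely many terms, sets and environments completes the proof. ∎

### A.6 Proof of Theorem 2(b)

Write $\Lambda(S)=\Lambda(\Delta_T(S),\Delta_Y(S))$ and $\Xi=\xi_T\xi_Y$. The two losses use independent data, so $\mathbb E\Xi^2\lesssim1$. Since $(Ax)\wedge1\le A(x\wedge1)$ for $A\ge1$, Lemma 1 gives $\Xi^{-1}\le\hat\Lambda(S)/\Lambda(S)\le\Xi$ for all $S$. By (2) and the definition of $\hat S$,

$$\max_e|\theta^e(\hat S)-\theta^e|\lesssim\Lambda(\hat S)\le\Xi\,\hat\Lambda(\hat S)\le\Xi\,\hat\Lambda(N)\le\Xi^2\Lambda(\eta_T,\eta_Y).\tag{10}$$

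Take expectations and add the error from Lemma 2 with $r=1/2$. ∎

## B Examples and lower bound

### B.1 Proof of Lemma 3

Neither graph has a mediator. The functions $\psi_0,\psi_1,u,v$ have disjoint supports, so the last two conditional means in (4) are bounded in absolute value by $\varepsilon\le1/4$. The density of $(W,B)$ is $1+\sigma\psi_0/2+\sigma B\psi_2/2$. Hence the density of $(X,T)$ lies in $[1/3,3]$.

Let $p^\circ$ be the density of $(W,B,T,Y)$ when $u=v=0$. It is bounded below, its derivatives of each order are uniformly bounded, and it equals $1+\sigma B/2$ on $Q_T\cup Q_Y$. In general, the density is

$$p=p^\circ+(1+\sigma B/2)\big\{\tilde T\,u\,(B-h_T\sigma/2)+\tilde Y\,v\,(B-h_Y\sigma/2)\big\}.\tag{11}$$

**Sets containing $W$.** On $Q_1$, we have $\mathbb E^e[B\mid W]=0$ and $\mathbb E^e[B\mid W,T]=a\psi_1\tilde T$. On $Q_T$, we have $\mathbb E^e[B\mid W]=\sigma/2$. On $Q_Y$, we have $\mathbb E^e[B\mid W,T]=\sigma/2$. Therefore

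$$\begin{aligned}\mathbb E^e[\tilde T\mid W]&=\varepsilon\psi_0+(1-h_T)\sigma u/2,\\ \mathbb E^e[\tilde Y\mid W,T]&=\varepsilon\psi_0+ab\psi_1^2\tilde T+(1-h_Y)\sigma v/2.\end{aligned}\tag{12}$$

The density of $W$ is 1 outside $Q_0$, so (4) and (12) give (i) and the equalities in (ii). Moreover,

$$\begin{aligned}2(\pi^e_{W,B}-\pi^e_W)&=(a\psi_1+u)(B-\mathbb E^e[B\mid W]),\\ 2(\mu^e_{W,B}-\mu^e_W)&=(b\psi_1+v)(B-\mathbb E^e[B\mid W,T]).\end{aligned}$$

Conditional variances of $B$ are at most 1, which gives the inequalities in (ii).

**Sets omitting a coordinate of $W$.** Integrating out that coordinate shows that $X_S$ is uniform in every environment. Also, $\mathbb E^e\tilde T=\mathbb E^e\tilde Y=\sigma\varepsilon\|\psi_0\|^2/2=2\sigma\varepsilon^2$. Hence $\int(\pi^1_S-\pi^2_S)=2\varepsilon^2$, and

$$2\varepsilon^2=\mathbb E^1Y-\mathbb E^2Y=\mathbb E^1[\mu^1_S-\mu^2_S]+\int(\pi^1_S-\pi^2_S)\big(\mu^2_S(\cdot,1)-\mu^2_S(\cdot,0)\big).$$

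All regressions lie within $\varepsilon/2$ of $1/2$, so the last integral is at most $\varepsilon^2$. Thus $\sum_t\|\mu^1_S(\cdot,t)-\mu^2_S(\cdot,t)\|_{L^1}\ge\varepsilon^2$, which proves (iii).

**Smoothness.** The constraints on $r_V,k_V$ give $u\in\mathcal H(\alpha,L')$ and $v\in\mathcal H(\beta,L')$, where $L'$ depends only on $(\alpha,\beta,d)$. Averaging (11) over $Y$ removes $v$, so the density of $(X,T)$ is $\alpha$-smooth. If $S$ contains $W$, then $\mu^e_S$ is $\beta$-smooth by (4) and (12). Otherwise, integrating (11) over an omitted coordinate removes both $u$ and $v$, so $\mu^e_S$ is the same smooth function as under $p^\circ$. ∎

### B.2 Proof of Theorem 2(a)

Take $\kappa_0\ge2/\varepsilon^2$. By Lemma 3(iii), Assumption 3 then holds for every set that omits a continuous covariate. It holds trivially at $S=N$. It remains to check it at the *competing set*, which is $W$ under $\mathcal G_0$ and $(W,B)$ under $\mathcal G_1$.

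**Step 1: two priors.** For $i\in\{0,1\}$, prior $i$ uses the graph $\mathcal G_i$ and the following treatment parameters.

- If $\eta_T<\rho_T$, take $r_T=\rho_T$, $k_T=\lceil n^{2/(4\alpha+d)}\rceil^d$, $h_T=i$, and independent uniform signs.
- If $\eta_T\ge\rho_T$, take $r_T=\eta_T$, $k_T=1$, $h_T=1/2$, and the fixed sign $+1$.

Choose the outcome parameters in the same way from $(\eta_Y,\rho_Y,\beta)$, with independent signs. Set

$$a=(\kappa\|u\|/4)\wedge\varepsilon,\qquad b=(\kappa\|v\|/4)\wedge\varepsilon.$$

These numbers depend neither on $i$ nor on the signs.

By Lemma 3(ii), $\Delta_T(N)$ is $0$ in the first case and $\|u\|/4\le\eta_T$ in the second. The competing set has $\Delta_T\ge\|u\|/4$ in both cases. Since $\kappa\ge4$, we have $(a+\|u\|)/2\le\kappa\|u\|/4$, which verifies Assumption 3 for $T$. The same argument applies to $Y$. Both priors are therefore supported on $\mathcal P(\kappa,\eta_T,\eta_Y)$.

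By Lemma 3(i), every $\theta^e$ equals $0$ under prior 0 and $ab\|\psi_1\|^2$ under prior 1. As $r_V=\eta_V\vee\rho_V$, this gap is $\gtrsim\Lambda(\eta_T,\eta_Y)$.

**Step 2: indistinguishability.** Let $\mathbb M_i$ be the law of all the data under prior $i$. Let $\bar p$ be the density obtained from (11) by deleting whichever of $u,v$ have random signs, and let $\bar{\mathbb M}$ be the corresponding law of the data. This law does not depend on $i$.

For two sign vectors $\omega,\omega'$, (11) gives, in each environment,

$$\int\frac{p_\omega p_{\omega'}}{\bar p}=1+\sum_{V:\,\eta_V<\rho_V}\frac{c_V\gamma^2\rho_V^2}{k_V}\sum_j\omega_{V,j}\omega'_{V,j}.$$

Here $c_V=(1-i/4)\,|Q_V|\,\|\psi\|^2\le1$, because $\mathbb E^e[(B-i\sigma/2)^2\mid W]=1-i/4$ on $Q_T\cup Q_Y$.

Multiply over the $Kn$ observations and average over independent $\omega,\omega'$. Using $1+x\le e^x$, $\cosh x\le e^{x^2/2}$ and $n^2\rho_V^4\le k_V$, we get

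$$1+\chi^2(\mathbb M_i,\bar{\mathbb M})\le\exp\Big(\sum_{V:\,\eta_V<\rho_V}\frac{K^2n^2\gamma^4\rho_V^4}{2k_V}\Big)\le e^{K^2\gamma^4}\le e^{1/16}.$$

Hence $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le(e^{1/16}-1)^{1/2}<1/2$. For any estimator and any $e$, the two Bayes risks sum to at least the gap times $1-\mathrm{TV}(\mathbb M_0,\mathbb M_1)$. This gives $\mathfrak R\gtrsim\Lambda(\eta_T,\eta_Y)$.

**Step 3: the parametric term.** Take $\mathcal G_0$ with $a=b=0$ and $u=v=0$. Add $\tau\psi_1^2\tilde T$ to the last line of (4), where $\tau\in\{0,\varepsilon/\sqrt{Kn}\}$. The conditional mean remains bounded by $\varepsilon$ and $\mathbb E^e\tilde Y$ is unchanged, so the proofs of smoothness and of Lemma 3(iii) still apply. The sets $W$ and $(W,B)$ have identical, invariant regressions. Both models thus lie in $\mathcal P(\kappa,0,0)$.

Their effects are $\theta^e=\tau\|\psi_1\|^2$, and their data laws satisfy $1+\chi^2\le(1+\tau^2)^{Kn}\le e^{1/16}$. The same two-point argument gives $\mathfrak R\gtrsim n^{-1/2}$. ∎

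### B.3 Proof of Proposition 1

The second claim follows from (2) by comparison with $S=N$.

For the first, use Example 1 with $\mathcal G_0$ and

$$k_T=k_Y=1,\quad r_T=\eta,\quad r_Y=1,\quad h_T=1-\iota,\quad h_Y=\eta,\quad a=\|u\|,\quad b=\|v\|,$$

where $\iota\in(0,1/2]$ is a constant chosen below. By Lemma 3, this model belongs to $\mathcal P(\kappa,\eta,\eta)$ provided that $\kappa_0\ge(2/\iota)\vee(2/\varepsilon^2)$.

Pooled regressions are pointwise convex combinations of the regressions in the individual environments. Together with the density bounds, this makes $\sqrt{J_S(V)}$ comparable to the $L^1$ version of $\Delta_V(S)$. Lemma 3 now gives $\sqrt{J_W(T)}\le C\iota\eta$, while every other set has $\sqrt{J_S(T)\wedge J_S(Y)}\ge c\eta$. Here $c,C$ depend only on $d$ and $K$. For $\iota<c/C$, RAMEN therefore selects $W$, up to the isolated coins.

Its estimand differs from $\theta^e(W)$ by the usual doubly robust remainder, which is a weighted integral of the products $(\pi^e_W-\bar\pi_W)(\mu^e_W(\cdot,t)-\bar\mu_W(\cdot,t))$. By (12), the first factor vanishes outside $Q_T$ and the second outside $Q_Y$. The remainder is thus zero. RAMEN returns $ab\|\psi_1\|^2\asymp\eta$, whereas $\theta^e=0$. ∎

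## C Proofs of the corollaries

**Corollary 1.** The lower bound follows from Theorem 2(a), since $\Lambda(0,1)=\kappa\rho_T\wedge1$ and $\Lambda(1,0)=\kappa\rho_Y\wedge1$. For the upper bound, Assumption 4 also holds with both indices equal to $s$, after enlarging $L$. Run (3) with these indices. Lemma 1 applies because the indices are equal, so (10) bounds the expected selection error by $C(\kappa n^{-2s/(4s+d)}\wedge1)$. Lemma 2 applies with $r=2s/(4s+d)<\min\{1/2,2s/d\}$ and bounds the remaining error. ∎

**Corollary 2.** Clearing denominators shows that

$$\frac{2\alpha}{4\alpha+d}+\frac{2\beta}{4\beta+d}\ge\frac12\iff16\alpha\beta\ge d^2.$$

If this fails, Theorem 2(a) rules out the root-$n$ rate. If it holds and $(\alpha,\beta)\ne(d/4,d/4)$, then $\alpha+\beta>d/2$ by the inequality of arithmetic and geometric means, and Theorem 2(b) applies. ∎

**Corollary 3.** By Lemma 2 and the first two inequalities in (10),

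$$\max_e|\hat\theta^e-\theta^e|\le\zeta\,\big(n^{-1/2}+\hat\Lambda(\hat S)\big)$$

for a random variable $\zeta\ge0$ with $\mathbb E\zeta\lesssim1$. Markov's inequality gives the coverage. The bound on the length follows from $\hat\Lambda(\hat S)\le\hat\Lambda(N)\le\Xi\,\Lambda(\eta_T,\eta_Y)$. ∎
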